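# Polynomial convergence of entropy-regularized softmax policy gradient on continuous action spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known global guarantees for entropy-regularized softmax policy gradient degrade exponentially as the temperature $\tau$ decreases. We prove polynomial guarantees for log-linear policies when the actions range over a convex body. We assume approximate $Q^\pi_\tau$-realizability, coverage of the states, and any one of three conditions: the state-action value is convex in the action, it has connected sublevel sets, or the features are of finite type in the action (for instance polynomial or trigonometric). The gradient flow then converges in time polynomial in $1/\tau$. REINFORCE with a decreasing temperature, one trajectory per step and no projection solves the unregularized problem with polynomially many trajectories. The state space is general and the features may be infinite-dimensional. Lower bounds show that some condition of this kind is needed: for one-state problems with sufficiently rich features, the worst-case time is exponential precisely when the cost has a positive energy barrier. The main tool is an inequality between the KL divergence and the variance of the log-density ratio.

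## 1. Introduction

**Overview:** The textbook policy gradient method combines a softmax policy, an entropy bonus and plain gradient steps. Mei et al. (2020) proved its global linear convergence in tabular Markov decision processes (MDPs). Chen, Šiška and Szpruch (2026) obtained the same conclusion for log-linear policies on continuous spaces, under realizability and a non-degeneracy condition on the features.

These results leave open whether the method converges in a reasonable time. For discount factor $\gamma$, the time constant of Chen et al. contains the factor $e^{2/((1-\gamma)\tau)}$, and accuracy $\epsilon$ in the unregularized problem calls for $\tau$ of order $\epsilon$ or smaller. As Labbi et al. (2026) observe, no polynomial guarantee was known for softmax with entropy. We prove such guarantees for continuous actions, and we identify an obstruction in the remaining cases.

**Outline of the argument to obtain polynomial convergence:** Let $J(\theta)$ be the regularized value of $\pi_\theta$, and let $\delta(\theta)$ be its suboptimality. Under realizability, the policy proportional to $e^{-Q^{\pi_\theta}_\tau/\tau}$ equals $\pi_w$ for some $w$ of norm roughly $1/\tau$. Up to averages over states and factors of $1-\gamma$,
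$$
\delta\le\tau\operatorname{KL}(\pi_\theta|\pi_w),\qquad \langle\nabla J,\theta-w\rangle=\tau\operatorname{Var}_{\pi_\theta}\Big(\log\frac{d\pi_\theta}{d\pi_w}\Big).
$$
The main step compares the two right-hand sides. For example, let $\nu$ be log-concave on a convex body of diameter one, and let $\log(d\pi/d\nu)$ be $L$-Lipschitz. We show that, in every dimension,
$$
\operatorname{KL}(\pi|\nu)\le(1+L)\operatorname{Var}_\pi\Big(\log\frac{d\pi}{d\nu}\Big).\tag{1}
$$
It follows that $\delta\le K\big(\langle\nabla J,\theta\rangle+\|w\|\|\nabla J\|\big)$ with a polynomial factor $K$. Along the gradient flow, the first term is the derivative of $-\|\theta\|^2/2$, and $\|\nabla J\|$ is square integrable in time. We therefore need neither to track $w$ nor to bound the policy density from below.

**Key differences with finite action spaces:** Inequality (1) has no polynomial analogue on two points. If $\nu$ is uniform and $\pi$ has logit gap $L$, the divergence tends to $\log2$ while the variance is of order $L^2e^{-L}$. On a connected action space, the log-density ratio has to pass through intermediate values, and these create variance.

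**Literature review:** Agarwal et al. (2021) and Mei et al. (2020) developed the tabular theory, and Li et al. (2023) proved an exponential lower bound without regularization. For sampled gradients with entropy, the tabular bounds of Ding et al. (2021) and Labbi et al. (2026) are exponential in the problem parameters.

Polynomial bounds have come from modifying the method. Zhang et al. (2021) use a log-barrier, Labbi et al. (2026) replace both softmax and entropy by Tsallis counterparts, and Cayci et al. (2024) use natural gradients. Wasserstein policy gradients, which follow different dynamics, are studied by Šiška and Zhang (2026) and Zhu et al. (2026).

Many analyses with function approximation assume a uniformly non-degenerate Fisher matrix. Naskar et al. (2026) show that this assumption, combined with the usual approximation hypothesis at every parameter, already makes every policy nearly optimal. Lin et al. (2025) show that unregularized log-linear policy gradient can fail in realizable finite bandits. Our convexity condition is of the kind used by Bhandari and Russo (2024).

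Inequality (1) is a gradient dominance inequality in the Fisher–Rao geometry, where no uniform constant is possible (Carrillo et al., 2024). Our proofs borrow three ideas:

- the derivation of entropy inequalities from Prékopa–Leindler (Bobkov and Ledoux, 2000);
- energy barriers and path arguments from simulated annealing (Holley et al., 1989);
- the localization of polynomial exponential families to small cubes (Pabbaraju et al., 2023).

**Main contributions of this paper:**

1. A global gradient domination inequality with explicit constants (Theorem 1).
2. Polynomial convergence of the gradient flow (Theorem 2), and polynomial last-iterate sample complexity of REINFORCE, allowing approximation error (Theorem 3).
3. Linear convergence at a polynomial rate for finite type features (Theorem 4). With separate parameters per state, the exponent of $\tau$ is sharp.
4. Lower bounds, including the exact exponential rate when there is a barrier (Theorem 5).

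## 2. Formulation and statement of the main results

Let $S$ be a Polish space and let $A\subset\mathbb R^m$ be compact and convex, with nonempty interior. Fix a norm $|\cdot|$ in which $A$ has diameter at most one, and let $\mu$ be the uniform probability measure on $A$. The MDP has transition kernel $P$, measurable cost $c:S\times A\to[0,1]$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$.

For a Markov policy $\pi$, define
$$
V^\pi_\tau(s)=\mathbb E^\pi_s\sum_{n\ge0}\gamma^n\big[c(s_n,a_n)+\tau\operatorname{KL}(\pi(\cdot|s_n)|\mu)\big],\qquad Q^\pi_\tau=c+\gamma PV^\pi_\tau .
$$
The KL term is omitted when $\tau=0$. Otherwise we take $\tau\in(0,1]$. Let $V^\pi_\tau(\rho)=\int V^\pi_\tau\,d\rho$ and $V^*_\tau=\inf_\pi V^\pi_\tau(\rho)$. The occupancy measure is $d^\pi_\rho=H^{-1}\sum_n\gamma^n\rho P_\pi^n$.

Let $\mathcal H$ be a separable Hilbert space. The features $g:S\times A\to\mathcal H$ are bounded, measurable and uniformly Lipschitz in the action. We scale them so that
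$$
\|g(s,a)-g(s,a')\|\le|a-a'|.
$$
For $u\in\mathcal H$, put $f_u=\langle u,g\rangle$ and $\omega_u(s)=\operatorname{osc}_Af_u(s,\cdot)$, where $\operatorname{osc}$ is the supremum minus the infimum. Define
$$
\pi_\theta(da|s)\propto e^{f_\theta(s,a)}\mu(da),\qquad J_\tau(\theta)=V^{\pi_\theta}_\tau(\rho),\qquad\delta(\theta)=J_\tau(\theta)-V^*_\tau .
$$
We write $J$ when $\tau$ is fixed. The gradient flow is
$$
\dot\theta_t=-\nabla J(\theta_t).\tag{2}
$$

**Assumption 1 (Approximate realizability).** There are $B\ge1$ and $\varepsilon_0\ge0$ such that the following holds for all $\tau$ and $\theta$. With $M=\max(1,\|V^{\pi_\theta}_\tau\|_\infty)$, there exist $q\in\mathcal H$ and a bounded measurable function $b$ on $S$ satisfying
$$
\|q\|\le BM,\qquad \|Q^{\pi_\theta}_\tau-f_q-b\|_\infty\le\varepsilon_0M .
$$

The *barrier* of a continuous function $\phi$ on $A$ is the infimum of all $E\ge0$ such that any two points $a,a'$ lie in the same connected component of $\{\phi\le\max(\phi(a),\phi(a'))+E\}$. It vanishes if all sublevel sets are connected.

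**Assumption 2.** One of the following holds.

* **(I) Convex values.** The functions $f_q(s,\cdot)$ in Assumption 1 are convex.
* **(II) Bounded barrier.** These functions have barrier at most $E$.
* **(III) Finite type features.** $A=[0,1]^m$ with the maximum norm, and there are an integer $k\ge1$ and $D\ge1$ such that, for every $f=f_u(s,\cdot)$ and all dyadic cubes $I\subset I'\subset A$,
$$
\operatorname{osc}_{I'}f\le D\Big(\frac{\operatorname{side}I'}{\operatorname{side}I}\Big)^k\operatorname{sd}_If.\tag{3}
$$
Here $\operatorname{sd}_I$ is the standard deviation under the uniform measure on $I$.

When $\varepsilon_0=0$, conditions (I) and (II) concern only $Q^{\pi_\theta}_\tau(s,\cdot)$. Condition (III) concerns only the features, and allows suboptimal local minima.

**Assumption 3 (Coverage).** For some $C\ge1$, either

* **(a)** $d^\pi_\rho\le C\rho$ for every Markov policy $\pi$; or
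* **(b)** case (III) holds and $\|u\|^2\le C\int\omega_u^2\,d\rho$ for every $u\in\mathcal H$.

Throughout, put
$$
\ell(r)=1+m\log(1+r),\qquad v=v(\theta)=H\big(1+\tau+\tau\ell(\|\theta\|)\big),\qquad W=Bv/\tau .
$$
Thus $W$ is of order $1/\tau$, grows only logarithmically with $\|\theta\|$, and satisfies $W\ge\ell(\|\theta\|)+2\ge3$. The three cases use the following constants.

| Case | $K_0$ | $\mathcal T(\tau)$ | $\alpha$ |
|---|---|---|---|
| (I) | $1+W+\Vert\theta\Vert$ | $\tau^{-6}$ | $5/2$ |
| (II) | $180(3W^2)^me^{E/\tau}(1+W+\Vert\theta\Vert)$ | $\tau^{-8m-6}e^{4E/\tau}$ | $2m+5/2$ |
| (III) | $(e2^kD)^2W^{2k}$ | $\tau^{-4k-2}$ | $k+1$ |

The *data* are $H,B,C,m$, together with $D$ in case (III). The letter $\Gamma$ denotes a polynomial in the data and in any further quantities named. Its degree and coefficients are absolute in case (I), depend only on $m$ in case (II), and depend only on $k$ in case (III). It has no other dependence on $S$ or on the dimension of $\mathcal H$.

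**Theorem 1 (Global gradient domination).** *Let Assumptions 1–3 hold. Put $K=HCK_0$ and*
$$
\mathcal G(\theta)=\langle\nabla J(\theta),\theta\rangle+W\|\nabla J(\theta)\|+\frac{H\varepsilon_0^2v^2}{2\tau}.
$$
*For every $\theta\in\mathcal H$ we have $\mathcal G(\theta)\ge0$ and*
$$
J_\tau(\theta)-V^*_\tau\le2K\mathcal G+2H\varepsilon_0v,\qquad J_\tau(\theta)-V^*_0\le2K\mathcal G+2H\varepsilon_0v+H\tau\ell(W).
$$

**Theorem 2 (Convergence of the gradient flow).** *Let Assumptions 1–3 hold with $\varepsilon_0=0$. For every $\theta_0$, equation (2) has a unique global solution, and*
$$
\delta(\theta_t)\le\Gamma\,\mathcal T(\tau)/t\qquad(t>0),
$$
*where $\Gamma$ is polynomial in the data, $\tau\|\theta_0\|$ and $\log(e+t)$.*

### Sampled gradients

We use the REINFORCE estimator (Williams, 1992) with geometric horizons. Draw independent $T,T'$, each equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$. Run $\pi_\theta$ from $s_0\sim\rho$ and set
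$$
\widehat\nabla J_\tau(\theta)=H\,\nabla_\theta\log\frac{d\pi_\theta}{d\mu}(a_T|s_T)\sum_{j=T}^{T+T'}\Big(c(s_j,a_j)+\tau\log\frac{d\pi_\theta}{d\mu}(a_j|s_j)\Big).
$$
This uses one trajectory of expected length at most $2H$. From a deterministic $\theta_1$, and with fresh samples at each step, iterate
$$
\theta_{n+1}=\theta_n-\eta_n\widehat\nabla J_{\tau_n}(\theta_n),\qquad\tau_n=n^{-\beta},\quad\eta_n=n^{-(1+\beta)/2},\quad\beta=\frac1{8\alpha+1}.\tag{4}
$$

**Theorem 3 (Polynomial sample complexity).** *Let Assumptions 1–3 hold, with $E=0$ in case (II). For every $N\ge2$ such that $\tau_N^\alpha\ge\varepsilon_0$,*
$$
\Big(\mathbb E\sqrt{V_0^{\pi_{\theta_N}}(\rho)-V_0^*}\Big)^2\le\Gamma N^{-\beta}\log N,
$$
*where $\Gamma$ is polynomial in the data and $\|\theta_1\|$. If $\varepsilon_0=0$, then also $V_0^{\pi_{\theta_n}}(\rho)\to V^*_0$ almost surely.*

Suppose that $\varepsilon_0=0$. By Markov's inequality, the last iterate is $\epsilon$-optimal for the unregularized problem with probability $0.99$ after $\widetilde O((\Gamma/\epsilon)^{8\alpha+1})$ trajectories. If $\varepsilon_0>0$, stopping when $\tau_N^\alpha$ reaches $\varepsilon_0$ gives error $\widetilde O(\Gamma\varepsilon_0^{1/\alpha})$. This quantifies the effect of approximation error, a question raised by Chen et al. (2026).

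**Example 1 (Kernel policies).** Let $S\subset\mathbb R^d$ and let $\mathcal H$ be the Sobolev space on $\mathbb R^{d+m}$ of some order greater than $(d+m)/2+1$. Let $g$ be a suitable multiple of the evaluation functional. Suppose that $P(ds'|s,a)=p(s'|s,a)\rho(ds')$, and that $c$ and the functions $p(s'|\cdot,\cdot)$ are bounded in $\mathcal H$. Then Assumption 1 holds with $\varepsilon_0=0$, and Assumption 3(a) holds with $C=1+\sup p$. No finite-rank structure is needed.

**Example 2 (Transitions affine in the action).** Let $S$ be finite, $\rho$ positive, $P(\cdot|s,a)$ affine in $a$, and $c(s,\cdot)$ convex and Lipschitz. Give each state its own features, spanning at least $a_1,\dots,a_m$ and $c(s,\cdot)$. Then case (I) holds, with $\varepsilon_0=0$ and $C=1/\min_s\rho(s)$.

Every finite MDP with $m+1$ actions takes this form when $A$ is the simplex of mixed actions. The optimal value is unchanged, and linear features give $B=4\sqrt{|S|m}$. So (4), run on the simplex, has sample complexity polynomial in $|S|$, $m$, $H$, $1/\min_s\rho(s)$ and $1/\epsilon$.

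### Finite type features

**Theorem 4 (Linear convergence at a polynomial rate).** *Let Assumptions 1, 2(III) and 3(b) hold with $\varepsilon_0=0$. There is $\Gamma$, polynomial in the data and $\tau\|\theta_0\|$, for which the following hold.*

*(a) If $k\ge2$, then $\delta(\theta_t)\le\delta(\theta_0)\exp(-\tau^{4k+1}t/\Gamma)$.*

*(b) If $S$ is finite and $g(s,a)=\mathbf e_s\otimes\psi(a)$, so that each state has its own parameters, then $\delta(\theta_t)\le\Gamma\exp(-\tau^{2k+1}t/\Gamma)$.*

**Example 3 (Polynomial and analytic features).** Let $A=[0,1]^m$. If every $f_u(s,\cdot)$ is a polynomial of total degree at most $k$, then (3) holds with $D=(20\sqrt m)^k$. If these functions all lie in one finite-dimensional space of functions analytic near $A$, then (3) holds for some $k$ and $D$. Section 3.4 gives the details.

After rescaling, this covers the trigonometric features of Chen et al. (2026), and their Bernstein features on a box with uniform $\mu$. Their non-degeneracy conditions give $\omega_u(s)>0$ for all $s$ and all $u\ne0$, once simplex features are projected onto $\mathbf 1^\perp$. By compactness, Assumption 3(b) then holds for any $\rho$. Exact realizability gives Assumption 1 with $B=2\sqrt C$.

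### Examples with slow convergence

**Theorem 5 (Lower bounds).** *Let $S$ be a single point and $\gamma=0$.*

*(a) Let $A=[0,1]$, $k\ge2$, $h\in[0,1/2]$, and*
$$
g(a)=k^{-2}(a,\dots,a^k),\qquad c(a)=\tfrac23+\tfrac13a-\tfrac23a^k\mathbf 1_{a\ge h}.
$$
*Then case (III) holds and Assumption 1 holds with $\varepsilon_0=h^k$. For all small $\tau$, there is an initialization of norm $k^2/(3\tau)$ such that*
$$
\delta(\theta_t)\ge\tfrac14\quad\text{for}\quad t\le c_k\max\big(\tau^{-2k-1},e^{h/(6\tau)}\big),
$$
*where $c_k>0$ depends only on $k$.*

*(b) In the same example with $k=2$ and $h=0$, the unregularized flow remains at least $1/3$-suboptimal forever, from an open set of initializations.*

*(c) Let $A$ be general, and suppose that every smooth function on $A$ has the form $f_u$, as with Sobolev features. Let $c$ be smooth, with a unique minimizer and barrier $E^*$. Put*
$$
T_\tau(R,\epsilon)=\sup_{\|\theta_0\|\le R/\tau}\inf\{t:\delta(\theta_t)\le\epsilon\}.
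$$
*For all $R,\epsilon>0$ we have $T_\tau(R,\epsilon)=O(\tau^{-2m-3}e^{E^*/\tau})$ as $\tau\to0$. For every $E\in(0,E^*)$ there are $R,\epsilon>0$ such that $T_\tau(R,\epsilon)\ge e^{E/\tau}$ for all small $\tau$.*

With $h=0$, part (a) shows that the exponent in Theorem 4(b) is optimal. With $h>0$, it shows that exponential plateaus return once $\tau\ll\varepsilon_0^{1/k}$. Part (b) shows that the entropy is needed. In the setting of part (c), the convergence time is polynomial in $1/\tau$ if and only if the barrier vanishes.

## 3. Proofs

### 3.1 Basic notation and definitions

We write $\nu(f)=\int f\,d\nu$, and $|\cdot|_*$ denotes the dual norm. Lipschitz functions on $A$ are differentiable almost everywhere. We often suppress the state from the notation. Within each proof, $X\lesssim X'$ means $X\le\Gamma X'$, with $\Gamma$ as in the theorem being proved.

### 3.2 Basic results on entropy-regularized MDPs

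Let $\pi=\pi_\theta$, $V=V^\pi_\tau$ and $Q=Q^\pi_\tau$. For any Markov policy $\bar\pi$ and $\tau'\in\{0,\tau\}$, telescoping $V$ along a trajectory of $\bar\pi$ gives the performance difference identity
$$
J_\tau(\theta)-V^{\bar\pi}_{\tau'}(\rho)=H\int\big[V-\bar\pi(Q)-\tau'\operatorname{KL}(\bar\pi|\mu)\big]\,d^{\bar\pi}_\rho(ds).\tag{5}
$$
We use two other standard facts. The first is $d^\pi_\rho\ge\rho/H$. The second is $\|d^{\pi'}_\rho-d^\pi_\rho\|_1\le H\sup_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$ (Leahy et al., 2022, Lemma A.5).

With $\omega=\omega_{\theta-\theta'}(s)\le\|\theta-\theta'\|$, the softmax formula and Hoeffding's lemma give
$$
\Big|\log\frac{d\pi_\theta}{d\pi_{\theta'}}\Big|\le\omega,\qquad\operatorname{KL}(\pi_\theta|\pi_{\theta'})\le\min(\omega,\omega^2/8).\tag{6}
$$

**Lemma 6.** *We have $-\|\theta\|\le\log(d\pi_\theta/d\mu)\le\ell(\|\theta\|)$ and $0\le V\le v$. The gradient is*
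$$
\nabla J(\theta)=H\int\operatorname{Cov}_{\pi}(Q+\tau f_\theta,g)\,d^\pi_\rho(ds).\tag{7}
$$
*It has norm at most $Hv$ and is Lipschitz on bounded sets. For every $u\in\mathcal H$,*
$$
J(\theta+u)\le J(\theta)+\langle\nabla J(\theta),u\rangle+3H^2v(\theta)\|u\|^2.\tag{8}
$$
*The estimator $\widehat\nabla J$ is unbiased, and $\mathbb E\|\widehat\nabla J\|^2\le2H^2v^2$.*

*Proof.* The lower bound on the log density follows from (6). For the upper bound, fix $a\in A$ and put $r=1/(1+\|\theta\|)$. The set $(1-r)a+rA$ has measure $r^m$, and $f_\theta\ge f_\theta(a)-1$ on it. This gives the bound, and hence $0\le V\le H(1+\tau\ell)\le v$, where $\ell=\ell(\|\theta\|)$.

Since $x\log^2x\le1$ on $(0,1]$, the log density has $L^2(\pi)$ norm at most $\ell+1$. Hence $U=Q+\tau\log(d\pi/d\mu)$ satisfies $\pi(|U|)\le v$.

Let $\pi'=\pi_{\theta+u}$. By (5),
$$
J(\theta+u)-J(\theta)=H\int\big[(\pi'-\pi)(U)+\tau\operatorname{KL}(\pi'|\pi)\big]d^{\pi'}_\rho(ds).
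$$
Suppose that $\|u\|\le1$, and put $y=f_u-\pi(f_u)$. We have $\log(d\pi'/d\pi)=y-\operatorname{KL}(\pi|\pi')$. By (6) and the bound $|e^x-1-x|\le x^2$ on $[-1,1]$, it follows that $|d\pi'/d\pi-1-y|\le\frac98\|u\|^2$. The bracket therefore differs from $\pi(Uy)$ by at most $2v\|u\|^2$.

Moreover $|\pi(Uy)|\le v\|u\|$, and Pinsker's inequality gives $\|d^{\pi'}_\rho-d^\pi_\rho\|_1\le H\|u\|$. This proves (7), the bound on its norm, and the two-sided version of (8) for $\|u\|\le1$. A two-sided quadratic remainder that is uniform on bounded sets makes the gradient Lipschitz on those sets.

For $\|u\|\ge1$, inequality (8) follows from $J(\theta)\ge0$, $\|\nabla J\|\le Hv$ and $J(\theta+u)\le H(1+\tau\ell+\tau\|u\|)\le v\|u\|$.

Finally, $s_T$ has law $d^\pi_\rho$, and the sum in the estimator has conditional mean $U(s_T,a_T)$. The score equals $g-\pi(g)$, which has norm at most one. Given $T$ and $T'$, the sum has $L^2$ norm at most $(T'+1)v/H$. Since $\mathbb E(T'+1)^2\le2H^2$, the last claims follow. ∎

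Because $v$ grows logarithmically, the flow (2) has a unique global solution. It satisfies $\int_0^\infty\|\nabla J\|^2dt\le\delta(\theta_0)\le v(\theta_0)$.

### 3.3 Proofs of the main results

#### 3.3.1 Proof of Theorem 1

Take $q$ from Assumption 1 and put $w=-q/\tau$, so that $\|w\|\le W$. Define
$$
z=\theta-w,\qquad\sigma_s^2=\operatorname{Var}_{\pi_\theta(\cdot|s)}f_z(s,\cdot),\qquad Y=H\tau\int\sigma_s^2\,d^{\pi_\theta}_\rho(ds)\ge\tau\int\sigma_s^2\,\rho(ds).
$$

**Step 1: the gradient controls $Y$.** We have $Q+\tau f_\theta=\tau f_z+b+\xi$ with $|\xi|\le\varepsilon_0v$. By (7) and the inequality $\varepsilon_0v\sigma_s\le\tau\sigma_s^2/2+\varepsilon_0^2v^2/(2\tau)$,
$$
\langle\nabla J,z\rangle\ge\frac Y2-\frac{H\varepsilon_0^2v^2}{2\tau}.
$$
Thus $0\le Y\le2\mathcal G$. If $\varepsilon_0=0$, then $\langle\nabla J,z\rangle=Y$.

**Step 2: the variance controls the divergence.** We claim that, at every state,
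$$
\operatorname{KL}(\pi_\theta|\pi_w)\le K_0\sigma_s^2.\tag{9}
$$
We use the lemmas of Section 3.5 with $\nu=\pi_w$, $f=f_z$ and $L=\|\theta\|+W$.

In case (I), $\nu$ is log-concave, so Lemmas 7 and 8 give (9).

In case (II), let $h$ be the function in Lemma 7. Since $|y|\le L$ there, Lemma 6 gives
$$
\log h\le2\log(1+L)+\ell(\|\theta\|)+W\le6W-1.
$$
For $x>0$ we have $x\log x-x+1\le(1+\log_+x)|x-1|$. Hence $\nu(h\log h)\le6W\nu(|h-1|)$. The function $-f_w$ has barrier at most $E/\tau$. By Lemma 9, we may therefore apply Lemma 7 with $\Theta=180(3W^2)^me^{E/\tau}$.

In case (III), put $\kappa=(e2^kD)^{-2}$. Lemma 10 gives
$$
\sigma_s^2\ge\kappa\min\big(1,W^{-2k}\omega_z(s)^2\big).\tag{10}
$$
By (6) and Lemma 6,
$$
\operatorname{KL}(\pi_\theta|\pi_w)\le\min\big(\omega_z(s)^2,\ell(\|\theta\|)+W\big)\le\min\big(\omega_z(s)^2,W^{2k}\big).\tag{11}
$$
Together these prove (9).

**Step 3: averaging over states.** For every policy $\bar\pi$,
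$$
H\tau\int\operatorname{KL}(\pi_\theta|\pi_w)\,d^{\bar\pi}_\rho(ds)\le KY.\tag{12}
$$
Under Assumption 3(a), this follows from (9).

Under Assumption 3(b), we may assume $z\neq0$. Apply to (10) the inequality $\min(1,xX)\ge x\min(1,X)$, valid for $x\in[0,1]$, with $x=\omega_z(s)^2/\|z\|^2$. Integrating gives
$$
Y\ge\frac{\tau\kappa}{C}\min\big(1,W^{-2k}\|z\|^2\big).\tag{13}
$$
Combining this with (11) and $\omega_z\le\|z\|$ gives (12). Note that (13) remains valid if $W$ is replaced by any number that is at least $\max(1,\|w\|)$.

**Step 4: the divergence controls the gap.** For some function $F$ of the state, we have $Q=F-\tau\log(d\pi_w/d\mu)+\xi$. Consequently,
$$
V\le F+\tau\operatorname{KL}(\pi_\theta|\pi_w)+\varepsilon_0v,
$$
$$
\bar\pi(Q)+\tau\operatorname{KL}(\bar\pi|\mu)\ge F-\varepsilon_0v,\qquad\bar\pi(Q)\ge F-\tau\ell(W)-\varepsilon_0v .
$$
Insert these bounds in (5), apply (12), and take the supremum over $\bar\pi$. This gives both assertions with $KY$ in place of $2K\mathcal G$, and Step 1 completes the proof. ∎

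When $\varepsilon_0=0$, Step 4 together with (6) and (12) also gives
$$
\delta\le KY,\qquad\delta\le H\tau\min\big(\|z\|,\|z\|^2/8\big).\tag{14}
$$

#### 3.3.2 Proof of Theorem 2

Fix $t$, and write $\delta_t=\delta(\theta_t)$ and $\Lambda=\log(e+t)$. Since $\delta_0\le v(\theta_0)\lesssim1$, we may assume that $\delta_t>\delta_0/(e+t)$.

Let $R$, $\bar W$ and $\bar K$ be the maxima of $\|\theta\|$, $W$ and $K$ along the flow on $[0,t]$. By Cauchy–Schwarz, $R\le\|\theta_0\|+\sqrt{t\delta_0}$, so $\bar W\lesssim1/\tau$. Theorem 1 gives, on this interval,
$$
\frac d{dt}\|\theta\|^2=-2\mathcal G+2W\|\nabla J\|\le-\frac\delta{\bar K}+2\bar W\|\nabla J\|\le-\frac\delta{2\bar K}+2\bar K\bar W^2\frac{\|\nabla J\|^2}\delta .
$$
The last quotient is the derivative of $-\log\delta$. Since $\delta$ is nonincreasing, integration yields
$$
\max\Big(R^2,\frac{t\delta_t}{2\bar K}\Big)\le\|\theta_0\|^2+2\bar K\bar W^2\Lambda.\tag{15}
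$$
In particular $t\delta_t\lesssim\bar K^2\tau^{-2}$. In case (III) we have $\bar K\lesssim\tau^{-2k}$, which proves the claim.

In the other cases, $\bar K\le K_1(\bar W+R)$ with $K_1\ge1$. Here $K_1\lesssim1$ in case (I), and $K_1\lesssim\tau^{-2m}e^{E/\tau}$ in case (II). Then (15) implies $R\le\|\theta_0\|+4K_1\bar W^2\Lambda$. Hence $\bar K\lesssim K_1^2\tau^{-2}$ and $t\delta_t\lesssim K_1^4\tau^{-6}$. ∎

#### 3.3.3 Proof of Theorem 3

A subscript $n$ denotes evaluation at $(\theta_n,\tau_n)$, and $\mathbb E_n$ is expectation given $\theta_1,\dots,\theta_n$. Put $\nabla_n=\nabla J_{\tau_n}(\theta_n)$ and
$$
\Delta_n=J_{\tau_n}(\theta_n)-V^*_0\ge V_0^{\pi_{\theta_n}}(\rho)-V^*_0\ge0.
$$
By Lemma 6 and induction, every $\theta_n$ is square integrable.

**Step 1: moments.** Let $x_n=1+\mathbb E\|\theta_n\|$. Since $v_n\le4Hm\sqrt{1+\|\theta_n\|}$, Lemma 6 gives $x_{n+1}\le x_n+6H^2m\sqrt{x_n}$. Hence $\sqrt{x_n}\le\sqrt{x_1}+3H^2mn$.

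By Markov's inequality, $\log(1+\|\theta_n\|)$ exceeds $\log x_n+r$ with probability at most $e^{-r}$. Its $L^j$ norm is therefore at most $\log x_n+j$. Since $\tau_n\log n\le1/\beta$, we get $\mathbb Ev_n^j\lesssim1$ for all $n$ and all $1\le j\le2\alpha$.

**Step 2: descent.** The objective $J_\tau(\theta)$ is nondecreasing in $\tau$. So (8) gives
$$
\mathbb E_n\Delta_{n+1}\le\Delta_n-\eta_n\|\nabla_n\|^2+\zeta_n,\qquad\zeta_n=6H^4\eta_n^2v_n^3.\tag{16}
$$
By Step 1, $\sum_{i\ge n}\mathbb E\zeta_i\lesssim n^{-\beta}$. In particular $\sum_n\eta_n\mathbb E\|\nabla_n\|^2\lesssim1$.

**Step 3: the parameter norm.** Write $\tau=\tau_N$. The choice of $\beta$ gives
$$
\sum_{n\le N}\eta_n\lesssim\tau^{-4\alpha},\qquad\sum_{N/2\le n\le N}\eta_n\ge\tfrac12\tau^{-4\alpha}.
$$
Expanding the square in (4) and using the definition of $\mathcal G_n$, we find
$$
\mathbb E_n\|\theta_{n+1}\|^2+2\eta_n\mathcal G_n\le\|\theta_n\|^2+2\eta_nW_n\|\nabla_n\|+\frac{\eta_nH\varepsilon_0^2v_n^2}{\tau_n}+2H^2\eta_n^2v_n^2 .
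$$
Take expectations and sum. Cauchy–Schwarz, Steps 1 and 2, and $\varepsilon_0\le\tau^\alpha$ give
$$
\max_{n\le N}\mathbb E\|\theta_n\|^2+\sum_{n\le N}\eta_n\mathbb E\mathcal G_n\lesssim\tau^{-2\alpha-1}.
$$
Since $\mathcal G_n\ge0$, some deterministic index $n\in[N/2,N]$ satisfies $\mathbb E\mathcal G_n\lesssim\tau^{2\alpha-1}$.

In cases (I) and (II), put $j=0$ and $j=2m$ respectively. Cauchy–Schwarz gives $\mathbb EK_n\lesssim\tau^{-j-\alpha-1/2}=\tau^{2-2\alpha}$. In case (III), likewise, $\mathbb EK_n\lesssim\tau^{-2k}=\tau^{2-2\alpha}$. By Theorem 1,
$$
\mathbb E\sqrt{\Delta_n}\le\sqrt{2\,\mathbb EK_n\,\mathbb E\mathcal G_n}+\sqrt{\mathbb E\big[2H\varepsilon_0v_n+H\tau_n\ell(W_n)\big]}\lesssim\sqrt{\tau\log N}.
$$

**Step 4: the last iterate.** By (16) and the conditional Jensen inequality,
$$
\mathbb E\sqrt{\Delta_N}\le\mathbb E\sqrt{\Delta_n}+\Big(\sum_{i\ge n}\mathbb E\zeta_i\Big)^{1/2}\lesssim\sqrt{\tau\log N}.
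$$
Finally, $Z_n=\mathbb E_n\sum_{i\ge n}\zeta_i$ and $\Delta_n+Z_n$ are nonnegative supermartingales, so $\Delta_n$ converges almost surely. If $\varepsilon_0=0$, the bound just proved forces the limit to be zero. ∎

#### 3.3.4 Proof of Theorem 4

**(a)** For a radius $R$, let $\bar W$ be the value of $W$ at $\|\theta\|=R$. We first choose $R\lesssim\tau^{-k}$ such that
$$
R\ge\|\theta_0\|+3\bar W^k\sqrt{C/\kappa}.
$$
To do so, write $R=x\tau^{-k}$ with $x\ge1$. Then $\tau\log(1+R)\le k+\log(1+x)\le5kx^{1/(2k)}$, so $\bar W^k\lesssim\sqrt x\,\tau^{-k}$. A polynomially large $x$ therefore suffices.

Put $\kappa_0=\tau\kappa/C$. When $2\bar W^k\le\|\theta\|\le R$, we have $\|z\|\ge\bar W^k$, so $Y\ge\kappa_0$ by (13). At such times,
$$
\frac d{dt}\|\theta\|^2\le-2\kappa_0+2\bar W\|\nabla J\|\le\frac{\bar W^2}{2\kappa_0}\|\nabla J\|^2 .
$$
Also $\int_0^\infty\|\nabla J\|^2dt\le v(\theta_0)\le\tau\bar W$. Until the flow first reaches radius $R$, it therefore satisfies
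$$
\|\theta_t\|^2\le\max\big(\|\theta_0\|,2\bar W^k\big)^2+\frac{C\bar W^3}{2\kappa}<R^2 .
$$
Hence it never reaches that radius.

Now $\|z\|\le2R$ and $\bar W^k\le2R$, so (13) gives $\|\nabla J\|\ge\kappa_0\|z\|/(4R^2)$. By (14),
$$
-\dot\delta=\|\nabla J\|^2\ge\frac{\kappa_0^2}{2H\tau R^4}\,\delta\ge\frac{\tau^{4k+1}}\Gamma\,\delta .
$$
Grönwall's inequality proves (a).

**(b)** Apply (7) with initial distribution $\rho$, and with the initial distribution concentrated at a state $s$. The blocks of the two gradients that belong to any given state are nonnegative multiples of the same vector. Hence $V^{\pi_{\theta_t}}_\tau(s)$ is nonincreasing in $t$ for every $s$. By Assumption 1, $\|w_t\|\le W(\theta_0)\lesssim1/\tau$.

Assumption 3(b) implies $\rho(s)\ge1/C$ and $\|u\|\le\sqrt C\max_s\omega_u(s)$. For $t'<t$, it follows that
$$
\|w_t-w_{t'}\|\le\frac{\sqrt C}\tau\max_s\big(V^{\pi_{\theta_{t'}}}_\tau-V^{\pi_{\theta_t}}_\tau\big)(s)\le\frac{C^{3/2}}\tau(\delta_{t'}-\delta_t).
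$$
Put $\Psi=\|z\|+C^{3/2}\delta/\tau$. This function of time is locally Lipschitz, and $\dot\Psi\le-Y/\|z\|$ almost everywhere while $z\ne0$. If $z$ ever vanishes, then $\delta=0$ from then on.

In particular $\|z_t\|\le\Psi_0\lesssim1/\tau$, and so (13) gives $Y/\|z\|\ge\tau^{2k+1}\|z\|/\Gamma$. By (14), $\Psi\le(1+HC^{3/2})\|z\|$. Thus $\dot\Psi\le-\tau^{2k+1}\Psi/\Gamma$. Since $\delta\le\tau\Psi$, the claim follows. ∎

#### 3.3.5 Proof of Theorem 5

Suppose that $c=\text{const}-\tau f_{\theta_0}-\chi$ for a bounded function $\chi$, and put $u=\theta-\theta_0$. By (7),
$$
\frac d{dt}\|u\|^2=-2\tau\operatorname{Var}_{\pi_\theta}f_u+2\operatorname{Cov}_{\pi_\theta}(\chi,f_u)\le\frac{\operatorname{Var}_{\pi_\theta}\chi}{2\tau}.
$$
If $\pi_\theta(\chi^2)\le\sigma^2$ whenever $\|\theta-\theta_0\|\le r$, it follows that
$$
\|\theta_t-\theta_0\|\le r\qquad\text{for }t\le2\tau r^2/\sigma^2.\tag{17}
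$$

**(a)** Case (III) holds by Example 3, and $c$ is within $h^k$ of a polynomial of degree $k$. Take $f_{\theta_0}=-a/(3\tau)$, $\chi=\frac23a^k\mathbf 1_{a\ge h}$ and $r=1/(6\tau)$.

On the ball of radius $r$ about $\theta_0$ we have $f_\theta'\le-1/(6\tau)$. Thus $\pi_\theta$ is stochastically dominated by the exponential law with mean $6\tau$. This gives
$$
\pi_\theta(\chi^2)\le\min\big((2k)!\,(6\tau)^{2k},e^{-h/(6\tau)}\big),\qquad J(\theta)\ge\tfrac23-4\tau .
$$
The uniform policy on $[1-\tau,1]$ shows that $V^*_\tau\le\frac13+o(1)$. Now apply (17).

**(b)** Write $\theta=(\theta^1,\theta^2)$ and consider the region $\theta^1\le-600$, $\theta^2\le0$. There $\pi_\theta$ has a nonincreasing log-concave density with mean $x\le1/150$.

A nonincreasing density is a mixture of uniform densities on intervals starting at zero, so $\operatorname{Var}a\ge x^2/3$. Also
$$
\operatorname{Cov}(a^2,a)=\mathbb E\big[(a-x)^2(a+x)\big]\ge x^3/3.
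$$
Log-concave laws on the half-line satisfy $\mathbb Ea^j\le j!\,x^j$ (Karlin et al., 1961). Hence, for $i=1,2$,
$$
-12\dot\theta^i=\operatorname{Cov}(a^i,a)-2\operatorname{Cov}(a^i,a^2)\ge x^{i+1}\big(\tfrac13-48x\big)>0 .
$$
The region is therefore invariant. On it, $\pi_\theta(c)\ge\frac23+\frac x3-\frac43x^2\ge\frac23$, whereas $\min c=\frac13$.

**(c)** Here $w$ can be taken constant, so (14) gives $\frac d{dt}\|z\|^2=-2Y\le-2\delta/K$. Thus $\|\theta_t\|=O(1/\tau)$ for all $t$, and $K=O(\tau^{-2m-1}e^{E^*/\tau})$. Integration proves the upper bound.

For the lower bound, fix $E<E'<E''<E^*$. By the definition of the barrier, there are points $a_0,a_1$ in different components of $\{c\le\lambda\}$, where $\lambda=\max(c(a_0),c(a_1))+E''$. Necessarily $\lambda<1$. We may assume that the component of $a_0$ does not contain the minimizer.

Let $O$ be the component of $\{c<\lambda\}$ containing $a_0$. It is relatively open in $A$, and $Z=\{a\in O:c(a)\le c(a_0)+E'\}$ is compact. Choose a smooth $\chi$ with values in $[0,1]$, equal to zero on $Z$ and to one on $A\setminus O$. Then $c+\chi\ge c(a_0)+E'$ outside $Z$, while $(c+\chi)(a_0)=c(a_0)$.

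Fix $u_0$ with $f_{u_0}=-(c+\chi)$, and put $R=\|u_0\|$ and $\theta_0=u_0/\tau$. By continuity at $a_0$ and (6), for small $\tau$,
$$
\pi_\theta(\chi^2)\le\pi_\theta(A\setminus Z)\le\tau e^{-E/\tau}\qquad\text{whenever }\|\theta-\theta_0\|\le1.
$$
By (17), the flow stays in this ball until time $2e^{E/\tau}$. On the ball we have $J\ge\min_Zc-\tau$, while $V^*_\tau\to\min_Ac$. It remains to take $\epsilon=\frac12(\min_Zc-\min_Ac)>0$. ∎

### 3.4 Details for Example 3

Let $t$ be the ratio of the side lengths in (3).

**Polynomials.** Rescale so that $I=[-1,1]^m$. Then $I'\subset[-2t,2t]^m$. The normalized Legendre polynomials satisfy $\sqrt{2n+1}\,|P_n(x)|\le(4\sqrt3\,t)^n$ for $|x|\le2t$. Expand $f$ in their tensor products, of which at most $(m+1)^k$ occur. Cauchy–Schwarz gives
$$
\operatorname{osc}_{I'}f\le2(m+1)^{k/2}(4\sqrt3\,t)^k\operatorname{sd}_If\le(20\sqrt m)^kt^k\operatorname{sd}_If .
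$$

**Analytic functions.** Fix a norm on the given space modulo constants. For each $j$, consider the pairs $(f,a)$ with $\|f\|=1$ and $a\in A$ for which all derivatives of $f$ of orders $1,\dots,j$ vanish at $a$. These sets are compact and decreasing, and their intersection is empty. Hence, for some $k$ and $c_0>0$,
$$
\max_{1\le|\iota|\le k}|\partial^\iota f(a)|\ge c_0\|f\|\qquad\text{for all }f\text{ and }a\in A .
$$
Let $I$ have side $r$ and a corner at $a$. Put $N=\max_{1\le|\iota|\le k}r^{|\iota|}|\partial^\iota f(a)|$, so that $N\ge c_0r^k\|f\|$. Since $tr\le1$, Taylor's theorem gives $\operatorname{osc}_{I'}f\le c_1t^kN$. Together with the equivalence of norms on polynomials, it also gives
$$
\operatorname{sd}_If\ge c_2N-c_3r^{k+1}\|f\|\ge c_2N/2
$$
for small $r$. The constants do not depend on $f$ or on the cubes. For each of the finitely many larger dyadic cubes, $\operatorname{sd}_I$ is itself a norm modulo constants. This proves (3).

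### 3.5 Additional useful results

In this section, $\nu\propto e^\varphi\mu$ is a probability measure with $\varphi$ Lipschitz, $f$ is $L$-Lipschitz, and $\pi\propto e^f\nu$.

**Lemma 7 (Quadratic tilting).** *Put $y=f-\pi(f)$, $\sigma^2=\pi(y^2)$ and*
$$
h=\frac{y^2-2y+2}{2+\sigma^2}\,\frac{d\pi}{d\nu}.
$$
*Then $h$ is positive and Lipschitz, and $\nu(h)=1$. If $\nu(h\log h)\le\Theta\,\nu(|\nabla h|_*)$ for some $\Theta\ge1$, then $\operatorname{KL}(\pi|\nu)\le\Theta(1+L)\sigma^2$.*

*Proof.* The first assertions are immediate. Write $\mathcal K=\operatorname{KL}(\pi|\nu)$, so that $d\pi/d\nu=e^{y+\mathcal K}$. The quadratic is chosen because the derivative of $(y^2-2y+2)e^y$ is $y^2e^y$. It follows that
$$
\nu(|\nabla h|_*)=\frac{\pi(y^2|\nabla f|_*)}{2+\sigma^2}\le\frac{L\sigma^2}{2+\sigma^2}.
$$
Let $\tilde\pi=h\nu$. Since $|y|\le L$,
$$
\nu(h\log h)=\operatorname{KL}(\tilde\pi|\pi)+\mathcal K+\tilde\pi(y)\ge\mathcal K+\frac{\pi(y^3)-2\sigma^2}{2+\sigma^2}\ge\mathcal K-\frac{(L+2)\sigma^2}{2+\sigma^2}.
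$$
Hence $\mathcal K\le(\Theta L+L+2)\sigma^2/2\le\Theta(1+L)\sigma^2$. ∎

The next estimate is of a known type, and we include a proof following the method of Bobkov and Ledoux (2000). Together with Lemma 7, it proves (1).

**Lemma 8 (Log-concave targets).** *If $\varphi$ is concave, then $\nu(h\log h)\le\nu(|\nabla h|_*)$ for every positive Lipschitz $h$ with $\nu(h)=1$.*

*Proof.* The Prékopa–Leindler inequality for the log-concave measure $\nu$ states that $\nu(F)\ge\nu(F_0)^{1-t}\nu(F_1)^t$ whenever nonnegative functions satisfy $F((1-t)x+tx')\ge F_0(x)^{1-t}F_1(x')^t$ for all $x,x'\in A$.

Put $h_t(a)=\max\{h(x):x\in A,\ |x-a|\le t\}$. Since $A$ has diameter at most one, the hypothesis holds with $F=h_t^{1-t}$, $F_0=h$ and $F_1=1$. Thus $\nu(h_t^{1-t}-h)\ge0$. As $t\downarrow0$, the quotient $(h_t^{1-t}-h)/t$ stays bounded and converges almost everywhere to $|\nabla h|_*-h\log h$. Dominated convergence completes the proof. ∎

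**Lemma 9 (Targets with a bounded barrier).** *Let $\varphi$ be $W$-Lipschitz with $W\ge3$, and let $-\varphi$ have barrier at most $b$. For every Lipschitz $h$,*
$$
\nu(|h-\nu(h)|)\le30e^b3^mW^{2m-1}\nu(|\nabla h|_*).
$$

*Proof.* By a limiting argument, we may assume that $b$ strictly exceeds the barrier. Let $p=d\nu/d\mu$, $r=1/W$ and $\mathcal I=\nu(|\nabla h|_*)$. Let $a^*$ maximize $\varphi$, and put
$$
\bar h(a)=\int h\big((1-r)a+ra'\big)\mu(da').
$$

Integrate $\nabla h$ along the segment from $a$ to $(1-r)a+ra'$. The density $p$ changes by a factor of at most $e$ on this segment, and the map $a\mapsto(1-t)a+ta'$ has Jacobian $(1-t)^m$. Therefore
$$
\nu(|h-\bar h|)\le e\,r(1-r)^{-m}\mathcal I .
$$

Next fix $a$, and let $O$ be the component of $\{\varphi\ge\varphi(a)-b\}$ that contains $a$ and $a^*$. By comparing volumes, a maximal $r$-separated subset of $O$ has at most $(3W)^m$ points. The open balls of radius $r$ about these points cover the connected set $O$. So $a$ and $a^*$ are joined by a polygonal path in $A$ that has length at most $2r(3W)^m$ and stays within distance $r$ of $O$.

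For each $x$ on this path, we have $p\ge e^{-2-b}p(a)$ on $(1-r)x+rA$. Hence
$$
\int\big|\nabla h\big((1-r)x+ra'\big)\big|_*\,\mu(da')\le\frac{e^{2+b}W^m\mathcal I}{p(a)}.
$$
Integrating along the path gives $|\bar h(a)-\bar h(a^*)|\le2e^{2+b}3^mW^{2m-1}\mathcal I/p(a)$.

Integrate this against $\nu(da)=p(a)\mu(da)$ and add the first estimate. The result is $\nu(|h-\bar h(a^*)|)\le15e^b3^mW^{2m-1}\mathcal I$. Centering at $\nu(h)$ costs at most a factor of two. ∎

**Lemma 10 (Finite type log ratios).** *Let $A=[0,1]^m$ with the maximum norm. Suppose that $f$ satisfies (3) and that $\varphi$ is $W$-Lipschitz with $W\ge1$. Then*
$$
\operatorname{Var}_\pi f\ge(e2^kD)^{-2}\min\big(1,W^{-2k}(\operatorname{osc}_Af)^2\big).
$$

*Proof.* Call a dyadic cube *good* if its side is at most $1/W$ and $f$ has oscillation at most one on it. All sufficiently small cubes are good, so the maximal good cubes partition $A$ up to a null set. Let $I$ be one of them. There are two possibilities.

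- If $I$ has side at least $1/(2W)$, then (3) with $I'=A$ gives $\operatorname{sd}_If\ge D^{-1}(2W)^{-k}\operatorname{osc}_Af$.
- Otherwise, $f$ has oscillation greater than one on the parent of $I$, and (3) gives $\operatorname{sd}_If\ge D^{-1}2^{-k}$.

The function $f+\varphi$ has oscillation at most two on $I$. Thus $\pi(\cdot|I)$ has density at least $e^{-2}$ with respect to the uniform measure on $I$, and
$$
\operatorname{Var}_{\pi(\cdot|I)}f\ge e^{-2}(\operatorname{sd}_If)^2.
$$
The variance under $\pi$ is at least the average of these conditional variances. ∎

## 4. Conclusion

On a convex action space, under realizability and coverage, entropy-regularized softmax policy gradient has polynomial complexity in each of three cases: convex values, connected sublevel sets, and finite type features. With rich features and a positive barrier, it can take exponential time even with one state.

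Complexity here means flow time or the number of trajectories. We do not count the cost of sampling from $\pi_\theta$ or of computing its log density and score. The exponents in Theorems 2, 3 and 4(a) are not claimed to be optimal, and the lower bounds use initializations of norm of order $1/\tau$.
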